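# Conservation Makes Deep SSMs Regular: An Isolated-Cutpoint Theorem with Tight Ackermann Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Expressivity results for state space models (SSMs) usually start from a model of rounding, and their conclusions change with that model. We work in exact arithmetic and ask what a network with bounded state can recognize, at all lengths, with a positive margin. For one unitary layer, Rabin's isolated-cutpoint argument shows that the language is regular. That argument fails at depth two, where nearby states drift apart. We prove that its conclusion holds at every depth, both for adaptive unitary SSMs (AUSSMs) and for their hybrids with Mamba, and we determine exactly which languages each architecture recognizes. We also determine the worst-case size of the equivalent automaton. As a function of the inverse margin, it is polynomial for one unitary layer, doubly exponential for two, and a tower of exponentials for three. Each further unitary layer adds exactly one level of the Ackermann hierarchy. The same bounds govern how long two networks can agree without being equivalent. Finally, regularity fails once a forget gate can take values arbitrarily close to one.

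## 1 Introduction

Karuvally et al. [1] introduced the AUSSM, a diagonal recurrence that rotates its state by input-dependent angles. They proved that stacks of AUSSM and Mamba layers [2] recognize every solvable regular language. They call this expressivity maximal, since the remaining regular languages are out of reach unless $\mathsf{TC}^0=\mathsf{NC}^1$ [5]. Yet six of their nine algorithmic benchmarks lie beyond the regular languages, and neither result explains what happens there. An irrational rotation stores an unbounded counter in a bounded state. Can a deep network use such a counter reliably?

Finite-precision theories [3, 4, 6, 7] cannot answer this, because a finite state set makes every language regular by assumption. We allow infinitely many states, arbitrary real weights and arbitrary continuous gates. We require a bounded state and a classification margin that does not vanish with length. We obtain three results.

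**Exact expressivity (Theorem 1).** Among all languages, the following are exactly the recognizable ones. No complexity assumption is used.

| Layers | Languages recognized with a margin |
|---|---|
| $L$ unitary layers | group languages of derived length at most $L$ |
| Unitary and softplus Mamba | regular languages whose local monoids are solvable groups |
| Hybrids that also allow hard latches | solvable regular languages |
| Mamba with hard latches | star-free languages |

**A counterexample (Theorem 2).** These architectures have a gap: each gate either conserves its coordinate or contracts it by a definite factor. Without the gap, a bounded Mamba stack recognizes a non-regular language with margin $1/4$.

**A tight hierarchy (Theorem 3).** With $u$ unitary layers, fixed width and margin $\mu$, the largest automaton has $G_u(\mu^{-\Theta(1)})$ states, where $G_1,G_2,\dots$ is an Ackermann hierarchy. Softplus Mamba layers do not raise the level.

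The main text gives proof sketches, and the appendices give full proofs.

## 2 Background and Motivation

Consider one unitary layer with a bounded state and a continuous readout. Reading a word preserves the distance between two states. If the readout has a margin, states with different futures are therefore uniformly far apart. Only finitely many such states fit in a bounded set, so the language is regular. This is Rabin's argument [8], in the form used for quantum automata [9]. For a Lipschitz readout and fixed width, the automaton has size polynomial in the inverse margin.

Now let the phase $\theta$ of one layer drive the phase $\varphi$ of the next:
$$(\theta,\varphi)\mapsto(\theta+\alpha,\ \varphi+\theta).$$
Each layer is unitary, but a difference $\delta$ in $\theta$ becomes a difference $t\delta$ in $\varphi$ after $t$ steps. Arbitrarily close states separate, and the packing argument fails. We replace it by showing that every long word can be *shortened* without moving its final state by much.

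## 3 Stacks That Classify with a Margin

Let $\Sigma$ be a finite alphabet. The norm $\|\cdot\|$ is the largest modulus of a coordinate.

**Definition 1 (Stack).** A stack of depth $L$ has states $x=(x^1,\dots,x^L)$ with $x^\ell\in\mathbb C^{d_\ell}$, and a fixed initial state. A letter $a$ performs the simultaneous update
$$x^\ell\leftarrow A^\ell_a(x^1,\dots,x^{\ell-1})\odot x^\ell+B^\ell_a(x^1,\dots,x^{\ell-1}).$$
The gates $A^\ell_a,B^\ell_a$ are continuous, and the entries of $A^\ell_a$ have modulus at most one. We write $xw$ for the state reached from $x$ by the word $w$. The closure $X$ of the reachable states is required to be bounded.

**Definition 2 (Layer types).** Consider the values that the entries of $A^\ell_a$ take on $X$. Layer $\ell$ is

- *unitary* if they all have modulus $1$;
- *fading* if they all have modulus at most some $\rho<1$;
- *gapped* if, for some $\rho<1$, each has modulus $1$ or at most $\rho$;
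- *Mamba* if they all lie in $[0,1]$.

**Definition 3 (Margin).** A stack with a continuous real readout $h$ recognizes a language with margin $\mu>0$ if $h\ge\mu$ after every word in the language and $h\le-\mu$ after every other word.

This covers the architecture of [1] whenever its state is bounded. Gates may read the updated lower states, since these depend continuously on the old ones. Short convolutions, and skip connections into the readout, amount to extra layers with $A=0$.

A Mamba gate $e^{-\lambda\Delta}$, with $\lambda>0$ and a softplus step size $\Delta$, is continuous and less than one. Compactness makes such a layer fading. The idealized set-reset layers used in the proofs of [1, 3] have gates in $\{0,1\}$, so they are gapped. Boundedness is automatic if each layer is fading or is unitary with $B=0$.

### 3.1 Formal Expressivity

*Which languages can such a stack recognize at all lengths?*

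**Lemma 1 (Shortening).** *Suppose all layers are gapped. For every $\varepsilon>0$ there is an $N$ such that, for every $x\in X$ and every word $w$ with $|w|\ge N$, some shorter word $w'$ satisfies $\|xw'-xw\|\le\varepsilon$.*

*Proof sketch.* Use induction on depth. Cut $w$ into segments whose lengths grow rapidly toward its beginning. Each segment can be shortened so accurately in the lower layers that the later gates barely change. The top layer may still end far from its original position. But among many partially shortened words, two end close together there. If the top layer is unitary, we can cancel their common suffix and append the original one. ∎

**Lemma 2 (Groups).** *Suppose a stack recognizes a regular language with a margin. Let $S$ be the semigroup of maps that nonempty words induce on the minimal automaton.*

1. *Every subgroup of $S$ is solvable, with derived length at most the number of layers that are not Mamba layers.*
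2. *If all layers are unitary, $S$ is a permutation group.*
3. *If every layer is unitary or fading, $eSe$ is a group for every idempotent $e\in S$.*

*Proof sketch.* Subgroups and idempotents of $S$ lift to pointwise limits of the maps $x\mapsto xw$. These limits are still triangular, with diagonal affine maps on the fibres. ∎

**Theorem 1.** *A language is recognized with a positive margin by*

- **(a)** *$L$ unitary layers if and only if its syntactic monoid is a finite group of derived length at most $L$;*
- **(b)** *unitary and fading layers if and only if it is regular and $eSe$ is a solvable group for every idempotent $e\in S$;*
- **(c)** *gapped layers if and only if it is regular and all subgroups of $S$ are solvable;*
- **(d)** *gapped Mamba layers if and only if it is star-free.*

*In (b), a single fading Mamba layer below the unitary layers suffices.*

*Proof sketch.* Apply Lemma 1 to two copies of the stack. Any two distinguishable states are then distinguished by a word of bounded length, so the language is regular. Lemma 2 gives the algebraic restrictions. Known cascade constructions give the converses. See Appendices B and C. ∎

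Part (c) turns the theorem of [1] into an equivalence over all languages. Part (b) shows that its gates equal to one are essential. For example, a softplus hybrid cannot decide with a margin whether a given letter has occurred, since that language has the local monoid $\{0,1\}$.

This agrees with the benchmarks in [1, Table 1]. The unitary and hybrid models reach perfect accuracy only on the two group tasks, parity and cycle navigation. Majority is not regular. Modular arithmetic without brackets is regular but is excluded by (b): on the blocks $\times1$ and $\times0$, it asks whether $\times0$ has occurred.

### 3.2 The Gap Cannot Be Dropped

Let $\langle n\rangle$ be the binary expansion of $n$, least significant digit first.

**Theorem 2.** *A stack of Mamba layers with Lipschitz gates recognizes the non-regular language*
$$\{\langle n\rangle\#\langle n-1\rangle\#\cdots\#\langle1\rangle\#\ :\ n\ge1\}$$
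*with margin $1/4$.*

*Proof sketch.* A mistake just before $\langle n\rangle$ leaves a trace of size at least $1/(12n^2)$. The last mistake is followed by a correct countdown, which lasts at least $2(n-1)$ steps. Two slow integrators amplify the trace to a constant in that time. See Appendix D. ∎

## 4 The Size of the Automaton

For positive integers $s$, define
$$G_1(s)=s,\qquad G_2(s)=2^{2^s},\qquad G_{u+1}(s)=G_u^{(s)}(1)\quad(u\ge2),$$
where $G^{(s)}$ is the $s$-fold iterate. Real arguments are rounded down. Thus $G_3$ is a tower function, and every primitive recursive function is eventually dominated by some $G_u$.

**Theorem 3.**

**(i)** *Fix an arrangement of $L$ layers, of which $u\ge1$ are unitary and the rest are fading with rate $\rho$. Consider stacks with this arrangement, widths at most $d$, states satisfying $\|x\|\le1$, and $K$-Lipschitz gates and readout. There is a constant $C=C(L,d,K,\rho)$ such that, for $\mu\le1/2$:*

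- *every language recognized with margin $\mu$ has an automaton with at most $G_u(\mu^{-C})$ states;*
- *two such stacks with margin $\mu$ that agree up to length $G_u(\mu^{-C})$ agree on all words.*

**(ii)** *For every $u\ge1$ and all sufficiently small $\mu$, there is an $N\ge G_u(\mu^{-1/4})$ such that $u$ unitary layers recognize $\{a^n:N\mid n\}$ with margin $\mu$. The layers have width at most two and $B=0$, and the gates and readout are $1$-Lipschitz.*

The length bound in (i) is also tight. Started one step later, the stack in (ii) agrees with an always-rejecting stack on every word shorter than $N-1$. In particular, no primitive recursive function of depth and inverse margin bounds either quantity.

*Proof sketch.* In Lemma 1, each unitary layer iterates the bound for the layers below it. This gives (i).

For (ii), we isolate the initial state from the rest of a long periodic orbit. A new layer combines detectors for many scales. The $k$-th detector has weight proportional to $k^{-2}$, and it uses the isolation achieved by the lower layers to reach the next scale. Spreading each detector over a long time window keeps the gate Lipschitz. See Appendix E. ∎

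The construction also shows how slowly the margin of a non-regular language can vanish.

**Corollary 1.** *For each $u\ge2$, there is a stack over $\{a,b\}$ with layers as in Theorem 3(ii) and the following property. Let $n$ be the number of $a$'s minus the number of $b$'s. If $n=0$, the state equals the initial state. For all large $s$, if $0<|n|\le G_u(s^{1/3})$, the state is at distance at least $1/(2s)$ from it.*

Three layers thus test equality of counts with separation $\Omega((\log^*|n|)^{-3})$. By Theorem 1, no depth makes this separation constant.

## 5 Discussion

With a bounded state and a margin, deep unitary and hybrid SSMs are finite automata, even when their state sets are infinite. The two kinds of block contribute differently. Softplus Mamba supplies a finite window on the input, and one such layer is enough for expressivity. Each unitary layer supplies one step of a derived series and one Ackermann level of succinctness.

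**Limitations.** Both hypotheses matter. An unbounded layer can count, and a vanishing margin can read an irrational rotation. The margin must hold at all lengths, so Theorem 3 does not certify a trained network from its training data alone. The gates in its lower bound have a fixed Lipschitz constant, but their descriptions grow with $N$. For general gapped layers we prove regularity without a tight size bound. We make no claim about what training finds.

## Appendix A: Related Work

**Expressivity of SSMs.** Sarrof et al. [3] identify the star-free languages for nonnegative gates. Shakerinava et al. [6] identify depth with derived length for group tracking at finite precision, which is the closest predecessor of Theorem 1(a). Nowak et al. [7] show how such conclusions depend on the arithmetic. Metric automata theory [11] allows real states under a finiteness condition on the state space. The depth bound of [12] assumes that lower layers take finitely many values. The constructions in Theorem 1 are known or routine. Its new content is the necessity direction, where finiteness is a conclusion.

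**Isolated cutpoints.** Rabin's theorem has been extended to quantum and topological automata [9, 10], using uniform control of distances along all words. Deep stacks lack this control. Regularity also follows from tolerance to noise at every step [13], which we do not assume.

**Topological dynamics.** A purely unitary stack is a distal system. Its regularity, without bounds, can also be deduced from the theorem that distal actions of finitely generated groups on compact zero-dimensional spaces are equicontinuous [14]. Our nested segments resemble the classical recurrence arguments for skew products [15]. Building a regular cocycle from a sum of irregular coboundaries is an idea from [16]. Appendix C uses Ellis's enveloping semigroup. I know of no earlier counterpart to Theorem 2 or Theorem 3.

## Appendix B: Shortening Long Words

A *system* is a stack together with any compact set $X$ of states that every letter maps into itself. Layer types refer to the gates on $X$. Removing the top layer projects $X$ onto a system $Y$. Two copies of $X$ run side by side form a system $X\times X$ with the same depth and layer types.

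Say that $X$ has the *shortening property* if, for every $\varepsilon>0$ and every morphism $\tau$ from $\Sigma^*$ to a finite monoid, there is an $N$ for which the conclusion of Lemma 1 holds with the extra requirement $\tau(w')=\tau(w)$. It suffices to treat $|w|=N$, by shortening the last $N$ letters.

**Lemma 3.** *Suppose $X\times X$ has the shortening property, and let $f$ be a continuous map from $X$ to a finite set. Put $x\equiv x'$ if $f(xv)=f(x'v)$ for all words $v$. Then $\equiv$ has finitely many classes, all open in $X$.*

*Proof.* By compactness, there is an $\varepsilon>0$ such that points within $\varepsilon$ have the same value of $f$. Take the corresponding $N$ for $X\times X$. A word of length at least $N$ that distinguishes two states can be replaced by a shorter word that distinguishes them. Hence $\equiv$ is determined by the finitely many locally constant maps $x\mapsto f(xv)$ with $|v|<N$. ∎

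**Proof of Lemma 1.** We prove that every gapped system has the shortening property, by induction on depth and for all widths at once. At depth zero, take $N$ to be the size of the monoid. Two prefixes of $w$ have the same image under $\tau$, and we delete the factor between them.

For the inductive step, write $x=(y,z)$, where $y\in Y$ and $z\in\mathbb C^d$ is the top layer. Let $z_v$ be the top layer of $xv$, and let $\alpha(y,v)$ be the entrywise product of the top gates $A$ along this run. For two states, one step gives
$$z_a-z'_a=A_a(y)\odot(z-z')+(A_a(y)-A_a(y'))\odot z'+B_a(y)-B_a(y').$$
By uniform continuity, there are functions $\omega_n(\eta)$, nondecreasing in both arguments and tending to zero with $\eta$, with the following property. If $\|y-y'\|\le\eta$ and $|v|\le n$, then
$$\|yv-y'v\|\le\omega_n(\eta),\qquad
\|z_v-z'_v-\alpha(y,v)\odot(z-z')\|\le\omega_n(\eta).\tag{1}$$

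Let $D$ be the diameter of the set of top-layer values, and cover that set by $M_0$ sets of diameter at most $\varepsilon/4$. Choose $t\ge1$ with $\rho^tD\le\varepsilon/2$.

*Fading top layer.* Choose $\eta$ with $\omega_t(\eta)\le\varepsilon/2$. Keep the last $t$ letters, and shorten the preceding segment with accuracy $\eta$ in $Y$. By (1), the final state moves by at most $\varepsilon$.

*Nested segments.* The other two cases share a construction. Fix $M$ and put $n_0=0$. For $k=1,\dots,M$, choose a nonincreasing sequence $\delta_{k-1}>0$ and numbers $\eta_k>0$ with
$$\omega_{n_{k-1}}(\delta_{k-1})\le\varepsilon/4,\qquad
\omega_{n_{k-1}}(\eta_k)\le\delta_{k-1}/M,\qquad
n_k=n_{k-1}+N_Y(\eta_k).\tag{2}$$
Here $N_Y(\eta)$ is the shortening length of $Y$ for the morphism in use.

Write a word of length $n_M$ as $w=p_M\cdots p_1$, with $|p_k\cdots p_1|=n_k$. Let $x_M=x$ and $x_{k-1}=x_kp_k$, and write $x_k=(y_k,z_k)$. Choose a word $p'_k$ shorter than $p_k$, with the same image under the morphism, such that $\|y_kp'_k-y_{k-1}\|\le\eta_k$. For $i\le j$ put
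$$x_{i,j}=(y_{i,j},z_{i,j})=x_jp'_j\cdots p'_{i+1},$$
so that $x_{i,i}=x_i$. By (1), $\|y_{i,k}-y_{i,k-1}\|\le\omega_{n_{k-1}}(\eta_k)$ for $k>i$. Summing gives, for $i<j$,
$$\|y_{i,j}-y_i\|\le\delta_i.\tag{3}$$
Thus (1) applies to $x_i$ and $x_{i,j}$, with error at most $\varepsilon/4$, along every word of length at most $n_i$.

We will find $i<j$ for which
$$w'=p_M\cdots p_{j+1}\,p'_j\cdots p'_{i+1}\,p_i\cdots p_1$$
works. This word is shorter than $w$ and has the same image under the morphism. Its final state is $x_{i,j}p_i\cdots p_1$.

*Unitary top layer.* Take $M=M_0$. There are $0\le i<j\le M$ with $\|z_{0,i}-z_{0,j}\|\le\varepsilon/4$. The word $p'_i\cdots p'_1$ takes $x_i$ to $x_{0,i}$ and $x_{i,j}$ to $x_{0,j}$. Its multipliers have modulus one, so (1) gives $\|z_{i,j}-z_i\|\le\varepsilon/2$. Applying (1) along $p_i\cdots p_1$ now gives $\|xw'-xw\|\le\varepsilon$.

*General gapped top layer.* Let $J(y,a)$ be the set of top coordinates whose gate has modulus less than one. The gap makes $J(\cdot,a)$ locally constant. By induction, $Y\times Y$ has the shortening property. Lemma 3 therefore gives a finite quotient automaton $Q$ of $Y$ whose state determines every $J(y,a)$.

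For $q\in Q$, let $J(q,p)$ be the union of these sets along the run on $p$. The data
$$\tau'(p)=\bigl(\tau(p),\ q\mapsto(qp,J(q,p))\bigr)$$
define a morphism to a finite monoid. Use $\tau'$ in the nested construction. Replacing segments then preserves the state of $Q$ at every segment boundary. It also preserves the set $J_k$ of coordinates that contract during segment $k$.

Put $r=t+M_0$ and $M=r^{d+1}$. There are indices $i_0<\dots<i_r$ such that the unions
$$\bigcup_{i_{b-1}<k\le i_b}J_k,\qquad b=1,\dots,r,$$
all equal the same set $J$. To find them, split the range of indices into $r$ equal parts. If some part has a smaller union than the whole range, repeat inside that part. This can happen at most $d$ times.

Among the $M_0+1$ indices $i_t,\dots,i_r$, choose $i<j$ with $\|z_{i_t,i}-z_{i_t,j}\|\le\varepsilon/4$. On the run from $x_i$ along $p'_i\cdots p'_{i_t+1}$, no coordinate outside $J$ contracts. By (1), $z_{i,j}$ and $z_i$ differ by at most $\varepsilon/2$ in those coordinates.

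On the run from $x_i$ along $p_i\cdots p_1$, every coordinate in $J$ contracts at least $t$ times. A final application of (1) gives
$$\|xw'-xw\|\le\max(\varepsilon/2,\rho^tD)+\varepsilon/4\le\varepsilon.\qquad∎$$

## Appendix C: Formal Language Expressivity

**Proof of Lemma 2.** By continuity, $|h|\ge\mu$ on $X$. Assign to $x$ the language $\pi(x)=\{v:h(xv)>0\}$. If $x_n\to x$ and $\pi(x_n)$ is constant, then $\pi(x)$ has the same value. The reachable states give finitely many values, namely the states of the minimal automaton $Q$. Hence $\pi$ maps $X$ onto $Q$ and has closed fibres, so it is continuous. It also commutes with the letters.

Let $E$ be the closure of the maps $x\mapsto xw$, for $w\in\Sigma^+$, under pointwise convergence. We write maps on the right. Then $E$ is a compact semigroup in which $q\mapsto pq$ is continuous for each $p$. The rule $\pi(xp)=\pi(x)\Theta(p)$ defines a continuous surjective morphism $\Theta:E\to S$. We use the standard fact that every nonempty compact subsemigroup $T$ of such a semigroup contains an idempotent $u$ for which $uTu$ is a group [17, Chapters 1–2].

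Every $p\in E$ is triangular: the first $\ell$ layers of $xp$ depend only on the first $\ell$ layers of $x$. With the lower layers fixed, $p$ acts on layer $\ell$ by $z\mapsto\alpha\odot z+\beta$. To see this, pass to a subnet along which the bounded coefficients converge. The entries of $\alpha$ have modulus one for a unitary layer and modulus at most $\rho$ for a fading layer. They are nonnegative for a Mamba layer.

*Part 1.* Let $G$ be a subgroup of $S$, and apply the stated fact to $T=\Theta^{-1}(G)$. The group $H=uTu$ maps onto $G$ and acts faithfully by bijections on $Xu$. Let $H_\ell$ be the normal subgroup that fixes the first $\ell$ layers of every point of $Xu$. Then $H_0=H$ and $H_L=1$.

Fix a value of the first $\ell-1$ layers and one coordinate of layer $\ell$. The values of this coordinate on that fibre of $Xu$ form a bounded set $P\subset\mathbb C$. The group $H_{\ell-1}$ acts on $P$ by affine bijections.

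A commutator of affine maps is a translation, and a translation preserving $P$ is trivial. So $H_{\ell-1}/H_\ell$ is abelian. For a Mamba layer, an affine bijection of $P$ has nonnegative slope and preserves its diameter. If $|P|\ge2$, it is therefore a translation, and again trivial. In that case $H_{\ell-1}=H_\ell$. The resulting bound on the derived length of $H$ passes to $G$.

*Part 2.* Every idempotent $e\in S$ lifts to an idempotent $u\in\Theta^{-1}(e)$. If $u$ fixes the first $\ell-1$ layers, it acts on each fibre of layer $\ell$ as an injective idempotent, hence as the identity. By induction, $u$ is the identity map, and so is $e$. Every element of $S$ has an idempotent power, so it is a permutation.

*Part 3.* Let $f\in eSe$ be idempotent, and lift $e$ to an idempotent $u$. The nonempty compact semigroup $uE\cap\Theta^{-1}(f)$ contains an idempotent $v'$. Then $v=v'u$ is idempotent, $uv=vu=v$, and $\Theta(v)=f$.

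We show, layer by layer, that $v$ fixes every point of $Xu$. A unitary layer is handled as in Part 2. In a fading layer, $u$ fixes $Xu$ and contracts distances within fibres. Each such fibre of $Xu$ is therefore a single point, which $v$ must fix. Hence $v=uv=u$ and $f=e$. The finite monoid $eSe$ has only one idempotent, so it is a group. ∎

For the constructions we use three known decompositions.

**Fact 1** (Kaloujnine–Krasner; see [6, Theorem 2]). A finite group of derived length at most $L$ is tracked by a cascade of $L$ finite abelian group automata.

**Fact 2** ([18, 19]). If $eSe$ is a solvable group for every idempotent $e$, the language is recognized by a cascade of two automata. The first stores the last $k$ letters for some $k$, or the whole input if it is shorter. The second is a permutation automaton with a solvable group.

**Fact 3** (Krohn–Rhodes and Schützenberger; see [1, 3]). A regular language with only solvable subgroups in $S$ is recognized by a cascade of set-reset and cyclic group automata. A regular language is star-free exactly when all these subgroups are trivial, and then set-reset automata suffice.

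**Proof of Theorem 1.** All four kinds of stack are gapped. Lemmas 1 and 3, with $f=\operatorname{sign}h$, show that the language is regular. Lemma 2 and Fact 3 give the stated restrictions.

Conversely, a finite abelian group automaton is one unitary layer, with a root of unity for each cyclic factor. A set-reset automaton is one Mamba layer, with $A=1$ to hold and $A=0$ to write. Facts 1 and 3 now give (a), (c) and (d).

For (b), use one fading coordinate for each letter $b$. It starts at zero and is updated on the letter $a$ by
$$r_b\leftarrow\tfrac13r_b+\tfrac23\,\mathbf 1[a=b].$$
These coordinates lie in the ternary Cantor set. Their first $k$ digits are locally constant and record the last $k$ letters. Facts 2 and 1 supply the remaining layers.

In every case, the required gates and readout are locally constant on the relevant compact state set. They extend continuously by Tietze's theorem. For unitary gates we extend the angles. ∎

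## Appendix D: Proof of Theorem 2

The lengths of the words in the language have unbounded gaps, so it is not regular.

The well-formed inputs are $(\{0,1\}^*1\#)^*1\#$. This set is defined by forbidden factors and fixed prefix and suffix conditions, so it is star-free. By Fact 3, a Mamba stack with finitely many reachable states recognizes it with outputs $\pm1$, and its gates can be taken Lipschitz. We run that stack beside the following five layers and take the minimum of the two readouts. It remains to classify well-formed inputs.

All coordinates start at zero, except that $s$ starts at one. Right-hand sides use the old values.

1. On a digit $b$, set $(x,s)\leftarrow((x+b)/2,\ s/2)$. On $\#$, set $(x,s)\leftarrow(0,1)$.
2. On $\#$, set $(x',s')\leftarrow(x,s)$. Otherwise hold.
3. On $\#$, set $e\leftarrow(1-g)e+g$, where $g=\min\{1,\,48\,|x's-(x+s)s'|\}$. Otherwise hold.
4. On every letter, set $r\leftarrow(1-e)r+e$.
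5. On every letter, set $z\leftarrow(1-r)z+r$.

All states and multipliers lie in $[0,1]$, and $e,r,z$ never decrease. The readout is $\tfrac14-\max(e,z)$.

After the digits of $\langle n\rangle$ we have $x=ns$ and $s\ge1/(2n)$. At the first separator, $g=0$. At a later separator, let $n'$ be the previous block and $n$ the current one. Then
$$x's-(x+s)s'=ss'(n'-n-1).$$
A correct countdown therefore keeps $e=r=z=0$, and the readout is $1/4$.

Otherwise, consider the last pair with $n'\ne n+1$. Since $|n'-n-1|/n'\ge1/(n+2)$,
$$ss'|n'-n-1|\ge\frac1{4n(n+2)}\ge\frac1{12n^2}.$$
From this separator on, $e\ge\min(1,4/n^2)$. If $n\le2$, then $e=1$ and the word is rejected with the required margin.

If $n\ge3$, the blocks $n-1,\dots,1$ follow, so at least $2(n-1)$ letters remain. After the first $n-1\ge2n/3$ of them,
$$r\ge1-\exp\bigl(-8/(3n)\bigr)\ge4/(3n).$$
After another $n-1$ letters, $z\ge1-\exp(-8/9)>1/2$. The readout is then at most $-1/4$. ∎

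## Appendix E: Proof of Theorem 3

For $u\ge2$ we have $G_u\ge G_2$ and
$$G_u(v^2)\ge G_u(v)^v\qquad\text{for integers }v\ge2.\tag{4}$$
For $u=2$ this is immediate. For $u\ge3$ it follows from $G_u(v+1)\ge G_2(G_u(v))\ge G_u(v)^2$. In particular, a fixed polynomial in $G_u(s^C)$ is at most $G_u(s^{C'})$ for some $C'$ and all $s\ge2$. Below, the constant $C$ may grow from line to line.

### E.1 Upper Bound

Over $n$ steps, the distance between two runs in one layer increases by at most $2Kn$ times their largest distance in the lower layers. Induction on the layers gives
$$\|xv-x'v\|\le(1+2Kn)^L\|x-x'\|\qquad(|v|\le n),\tag{5}$$
and we may take $\omega_n(\eta)=(1+2Kn)^L\eta$ in (1).

Let $N(s)$ be the least shortening length for accuracy $1/s$ and trivial $\tau$, where $s\ge2$. Let $N^-(s)$ be the same quantity without the top layer. At depth zero, $N=1$. For a fading top layer, Appendix B gives
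$$N(s)\le C\log s+N^-(s^C).\tag{6}$$
For a unitary top layer, (2) gives $N(s)\le n_M$, where
$$M\le s^C,\qquad n_0=0,\qquad n_k\le n_{k-1}+N^-\bigl((n_{k-1}+s)^C\bigr).\tag{7}$$

By (6), a stack of fading layers has $N(s)\le C\log s$. We claim that $u\ge1$ unitary layers give $N(s)\le G_u(s^C)$. Inequality (6) preserves such a bound, so only the unitary steps need checking.

- For the first unitary layer, (7) gives $n_M\le CM\log(n_M+s)$. Hence $n_M\le s^C$.
- For the second, $n_k+s\le(n_{k-1}+s)^C$. Hence $n_M\le s^{C^M}\le G_2(s^{C'})$.
- For $u\ge3$ and large $s$, we have $n_k+s\le G_{u-1}^{(2)}(n_{k-1}+s)$. Hence $n_M\le G_{u-1}^{(2M)}(s)\le G_u(2M+s)$.

Small values of $s$ are absorbed by enlarging $C$.

Now run two stacks side by side, and let $N$ be their joint shortening length for accuracy $\mu/\max(K,1)$. Shortening changes each readout by at most $\mu$, so it preserves both signs. A shortest word on which the stacks disagree therefore has length less than $N$. This proves the second assertion of (i).

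The same bound applies to any two states of one stack. By (5), states within distance $\mu/(K(1+2KN)^L)$ agree on all words shorter than $N$, and hence on all words. The number of automaton states is thus at most the number of sets of this diameter needed to cover the unit polydisc. That number is polynomial in $N$ and $1/\mu$, which proves the first assertion. ∎

### E.2 Lower Bound

For $u=1$, rotate by $2\pi/N$ with $N=\lfloor2/\mu\rfloor$, starting at $1$, and use the readout $\mu-|x-1|$. From now on fix $u\ge2$.

Let $\mathbb G$ be $\mathbb Z$, or $\mathbb Z/N\mathbb Z$ with $N$ prime. Write $|n|$ for the least absolute value of a representative of $n$. Write $\|\cdot\|_{\mathbb T}$ for the maximum-norm distance to zero on $\mathbb R^2/\mathbb Z^2$. All constants below depend only on $u$.

**The first layer.** With $c=1/10$, there is a homomorphism $n\mapsto n\alpha$ from $\mathbb G$ to this torus such that
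$$\|n\alpha\|_{\mathbb T}\ge c|n|^{-2/3}\qquad(n\ne0).\tag{8}$$
For $\mathbb Z$, choose $\alpha$ uniformly at random. The failure probability is at most $4c^2\sum_{n\ge1}n^{-4/3}<1$. For $\mathbb Z/N\mathbb Z$, choose $\alpha$ uniformly on the grid of mesh $1/N$. The failure probability is at most
$$\sum_{1\le n\le N/2}(2cn^{-2/3}+1/N)^2\le32c^2+1/N<1.$$

Put $d_1(n,n')=\|(n-n')\alpha\|_{\mathbb T}$. Given functions $\varphi_\ell:\mathbb G\to[0,1]$, define
$$d_\ell(n,n')=\max\{d_{\ell-1}(n,n'),\ |\varphi_\ell(n)-\varphi_\ell(n')|\}.$$
Set $\eta=1/(4u)$ and $\beta_\ell=3/4+(\ell-1)\eta$, so that $\beta_\ell<1$ for $\ell\le u$.

**Lemma 4.** *There are functions $\varphi_2,\dots,\varphi_u$, vanishing at $0$, such that for $2\le\ell\le u$:*

1. *For every integer $t$, the map $n\mapsto\varphi_\ell(n+t)-\varphi_\ell(n)$ is $\frac12|t|^{\beta_\ell}$-Lipschitz for $d_{\ell-1}$.*
2. *There is a function $I_\ell$, independent of $\mathbb G$, such that $0<|n|\le I_\ell(s)$ implies $d_\ell(n,0)\ge1/s$. For all large $s$, it satisfies $I_\ell(s)\ge G_\ell(s^{1/3})$.*

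*Proof.* Put $I_1=0$ and use induction on $\ell$. The metric $d_1$ is translation invariant, so Part 1 for the earlier layers gives
$$d_{\ell-1}(n+t,n'+t)\le(1+|t|^{\beta_{\ell-1}})\,d_{\ell-1}(n,n').\tag{9}$$

*Scales.* Define
$$m_1=1,\qquad R_k=\max\{3m_k^{9/8},\ I_{\ell-1}(m_k^\eta)\},\qquad m_{k+1}=\lfloor R_k\rfloor-m_k.$$
Then $m_{k+1}\ge2m_k$ and $m_{k+1}\ge R_k/2$. In the finite case, the functions below are defined and summed only for those $k$ with $m_k\le N/2$.

*Detectors.* Put $r_k=\frac c2(3m_k^{9/8})^{-2/3}$ and
$$\chi_k(n)=\max\Bigl\{0,\ 1-\max\bigl(d_1(n,0)/r_k,\ m_k^\eta\,d_{\ell-1}(n,0)\bigr)\Bigr\}.$$
We have $\chi_k(0)=1$. By (8) and the induction hypothesis, $\chi_k(n)=0$ for $0<|n|\le R_k$.

Two distinct points in the support of $\chi_k$ have $d_1$-distance less than $2r_k$. By (8), they differ by more than $3m_k$. So any $2m_k$ consecutive elements of $\mathbb G$ contain at most one support point.

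Write $\operatorname{Lip}$ for the Lipschitz constant with respect to $d_{\ell-1}$. Since $1/r_k\le Cm_k^{3/4}$, inequality (9) gives
$$\operatorname{Lip}\chi_k(\cdot+t)\le C(m_k+|t|)^{\beta_\ell}.\tag{10}$$

*Spreading in time.* Define
$$\theta_k(n)=\sum_{|j|<m_k}\Bigl(1-\frac{|j|}{m_k}\Bigr)\chi_k(n+j).$$
At most one term is nonzero, so $0\le\theta_k\le1$ and $\theta_k(0)=1$. The increment $\theta_k(n+1)-\theta_k(n)$ is a sum of $2m_k$ consecutive translates of $\chi_k$, with coefficients $\pm1/m_k$. When either sum is compared at two points, at most two terms contribute. Hence (10) gives
$$\operatorname{Lip}\theta_k(\cdot+t)\le C(m_k+|t|)^{\beta_\ell},$$
$$\operatorname{Lip}\bigl(\theta_k(\cdot+t+1)-\theta_k(\cdot+t)\bigr)\le C(m_k+|t|)^{\beta_\ell}/m_k.$$
It follows that, uniformly in $k$,
$$\operatorname{Lip}\bigl(\theta_k(\cdot+t)-\theta_k\bigr)\le C|t|^{\beta_\ell}.\tag{11}$$
For $|t|\ge m_k$, use the first bound. For $|t|<m_k$, sum the second bound over $|t|$ steps and use $|t|\,m_k^{\beta_\ell-1}\le|t|^{\beta_\ell}$.

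*The new phase.* Put
$$\varphi_\ell=\kappa\sum_k k^{-2}(1-\theta_k).$$
For a small enough constant $\kappa\le1/2$, this function takes values in $[0,1]$, and (11) gives Part 1.

Let $n\ne0$, and choose $k$ with $m_k\le|n|<m_{k+1}$. For $|j|<m_k$ we have $0<|n+j|\le R_k$. Thus $\theta_k(n)=0$ and $\varphi_\ell(n)\ge\kappa/k^2$. With $m_0=0$, we may therefore take
$$I_\ell(s)=m_{\lfloor\sqrt{\kappa s}\rfloor}.$$

*Growth.* For $\ell=2$, we have $m_{k+1}\ge m_k^{9/8}$ and $m_2\ge2$. So $m_k\ge2^{(9/8)^{k-2}}$ for $k\ge2$, and $I_2(s)\ge G_2(s^{1/3})$ for large $s$.

For $\ell\ge3$ and large $k$, we have $m_{k+1}\ge\frac12G_{\ell-1}(m_k^{\eta/3})$. Put $v_k=\lfloor m_k^{\eta/6}\rfloor$. By (4), for all $k\ge k_0$,
$$m_{k+1}^{\eta/6}\ge\bigl(\tfrac12G_{\ell-1}(v_k)^{v_k}\bigr)^{\eta/6}\ge G_{\ell-1}(v_k).$$
Hence $v_{k+1}\ge G_{\ell-1}(v_k)$, and so $m_{k_0+k}\ge G_\ell(k)$. Since $\lfloor\sqrt{\kappa s}\rfloor-k_0\ge s^{1/3}$ for large $s$, Part 2 follows. ∎

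**The network.** Represent $n\in\mathbb G$ by the state
$$x(n)=\bigl((e^{2\pi in\alpha_1},e^{2\pi in\alpha_2}),\ e^{i\varphi_2(n)},\dots,e^{i\varphi_u(n)}\bigr).$$
The first $\ell$ layers of $x(n)$ and $x(n')$ are at distance at least $d_\ell(n,n')/2$.

On the letter $a$, the first layer rotates by $2\pi\alpha$, and layer $\ell$ rotates by $\varphi_\ell(n+1)-\varphi_\ell(n)$. By Lemma 4, this angle is a $1$-Lipschitz function of the lower layers of $x(n)$. McShane's extension theorem extends it to all lower states with the same constant. The case $t=-1$ of the lemma gives the same bound if gates read the updated lower states, as they do in [1].

Take $s=1/(4\mu)$ and $I=G_u(s^{1/3})$. By Bertrand's postulate there is a prime $N$ with $I\le N\le2I$. Use $\mathbb G=\mathbb Z/N\mathbb Z$. Every nonzero $n$ has $|n|\le I$, so $\|x(n)-x(0)\|\ge2\mu$. The readout
$$h(x)=\mu-\|x-x(0)\|$$
therefore recognizes $\{a^n:N\mid n\}$ with margin $\mu$. For small $\mu$ we have $N\ge G_u(\mu^{-1/4})$, which proves Theorem 3(ii).

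For Corollary 1, take $\mathbb G=\mathbb Z$ and let $b$ act by $n\mapsto n-1$. Its gates are $1$-Lipschitz by Lemma 4 with $t=-1$, and Part 2 of that lemma gives the stated separation. ∎
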